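# ALARM PATTERNS OF QUADRATIC AND NON-QUADRATIC CONCAVE PROGRAMS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

We study the signs that an active set method observes while solving

$$(P)\qquad \text{Maximize } f(x)\ \text{ subject to }\ s_i(x)\equiv a_i\cdot x+b_i\ge 0,\quad i=1,\dots,m .$$

Throughout, $f$ is differentiable and strictly concave on $\mathbb R^n$ and has an unconstrained maximizer $x^0$.

Geoffrion [12] solves (P) by imposing trial sets of constraints as equations. A violated constraint or a negative multiplier is an *alarm*, and the alarms determine which sets are tried next. His procedure extends that of Theil and van de Panne [18] from quadratic to strictly concave objectives. We ask what this extension adds. **Which objectives can raise a pattern of alarms that no quadratic program raises, and how many patterns do they produce?**

Call $f$ *radial* if it is a decreasing function of $\|x-x^0\|$ for some norm, and *ellipsoidal* if that norm comes from an inner product. An ellipsoidal objective raises the same alarms as a quadratic one. For nondegenerate programs we prove the following.

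(a) Let $n\ge2$. Every pattern of $f$ is the pattern of a quadratic program if and only if $f$ is ellipsoidal. Three constraints expose any other $f$ when $n\ge3$, and at most six are needed when $n=2$.

(b) Let $n\ge3$. The Holt–Klee condition on disjoint paths holds for all systems of independent constraints if and only if $f$ is ellipsoidal.

(c) Consider weighted sums of arbitrarily many copies of $f$, with linear terms, under $m$ independent constraints. If the inverse of $\nabla f$ is a polynomial map of degree $k$, these have $2^{\Theta(m^{k+2})}$ patterns. In every other case they have at least $2^{2^m-1}$.

No second derivatives, symmetry or homogeneity of $f$ are assumed. Section 2 treats three or more variables, section 3 the plane, and section 4 the counting problem. The formal statements and their proofs are collected in the Appendix.

Some terminology is needed first. A set $S$ of indices is *independent* if the $a_i$, $i\in S$, are linearly independent. For such a set the equations

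$$(=S)\qquad \nabla f(x)+\sum_i u_ia_i=0,\qquad s_i(x)=0\ \ (i\in S),\qquad u_i=0\ \ (i\notin S)$$

have a unique solution $(x^S,u^S)$. We say that $S$ *raises* the alarm $i$ if $s_i(x^S)<0$ or $u_i^S<0$. A set that raises no alarm is *valid*, and its point $x^S$ solves (P).

A program is *nondegenerate* if $s_i(x^S)\ne0$ whenever $S$ is independent and $i\notin S$. Its *pattern* is the list of its independent sets together with their alarms. We speak of patterns only for nondegenerate programs. A feasible nondegenerate program has exactly one valid set $S^*$. An alarm of $S$ is *real* if it lies in the symmetric difference of $S$ and $S^*$, and *false* otherwise. Every independent $S\ne S^*$ raises a real alarm [12, Proposition 3].

## 2. DEVELOPMENT FOR THREE OR MORE VARIABLES

In this section we assume $n\ge 3$.

### 2.1 A Unanimous False Alarm

False alarms occur even in quadratic programs [12, section 2.3]. One might put more trust in an alarm on which a whole generation of trials agrees. Suppose that there are three constraints, that $\{1,2\}$ is independent, and that the search from the empty set gives these results.

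| Generation | Trial set | Alarms |
|---|---|---|
| 0 | $\emptyset$ | 1, 2 |
| 1 | $\{1\}$ | 2, 3 |
| 1 | $\{2\}$ | 1, 3 |
| 2 | $\{1,2\}$ | none |

Both trials of the first generation raise the new alarm 3, yet that constraint is not needed. We call this table a *unanimous false alarm*.

Proposition 1 shows that **$f$ admits a unanimous false alarm if and only if it is not ellipsoidal**. Thus one fixed table distinguishes the quadratics, and their monotone transforms, from all other objectives, however close to quadratic those may be.

The proof begins with the observation that constraint 3 must separate the segment $[x^\emptyset,x^{\{1,2\}}]$ from the segment $[x^{\{1\}},x^{\{2\}}]$. If the table never occurs, these segments meet whenever constraints 1 and 2 behave as shown. Applied to nearly opposite constraints, this forces the level sets of $f$ to be homothetic and symmetric. Applied to the remaining pairs, it forces their normal directions to depend linearly on position.

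For norms, the second step is close to classical theorems: Kakutani's characterization of Euclidean space by projections [14], and that of Rudin and Smith by linearity of best approximation [16]. A recent local form is given in [13]. Our use of the fundamental theorem of projective geometry is a standard device of that subject. Those results start from one convex body and a hypothesis on linear maps. Here we start from a nested family of convex bodies and the absence of one table of signs.

### 2.2 A Converse for the Holt–Klee Condition

Let (P) be nondegenerate, with independent constraints. Draw an arrow from $S$ to each set obtained by heeding one of its alarms, that is, by adding or deleting that index. This orients the edges of the $m$-cube. Stickney and Watson [17] introduced such digraphs for linear complementarity problems, and Gärtner and Schurr [11] derived them from strictly convex programs. Each face has one source and one sink.

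The *Holt–Klee condition* requires every $k$-dimensional face to contain $k$ directed paths from its source to its sink with no interior vertex in common. Gärtner, Morris and Rüst [10] proved it for nondegenerate linear complementarity problems with a P-matrix. These include the quadratic case of (P).

Proposition 2 shows that a unanimous false alarm determines the whole 3-cube, and that this cube violates the condition. The cube is already known not to arise from a P-matrix [17, 20]. What is new is that every non-ellipsoidal objective produces it.

### 2.3 An Example

Let $f(x)=-x_1^4-x_2^4-x_3^4$, and put

$$s_1=x_1+x_3-2,\qquad s_2=x_2+x_3-2,\qquad s_3=4x_1+4x_2-6x_3+1 .$$

With $t=2/(1+2^{1/3})$ the trials are as follows.

| $S$ | $x^S$ | $s_1$ | $s_2$ | $s_3$ |
|---|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | $-2$ | $-2$ | $1$ |
| $\{1\}$ | $(1,0,1)$ | $0$ | $-1$ | $-1$ |
| $\{2\}$ | $(0,1,1)$ | $-1$ | $0$ | $-1$ |
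| $\{1,2\}$ | $(t,t,2-t)$ | $0$ | $0$ | $14t-11\approx1.39$ |

No multiplier is negative, so this is a unanimous false alarm. If the fourth powers are replaced by squares, the first three rows are unchanged. In the last row we then have $t=2/3$ and $s_3=-5/3$, and the alarm becomes real.

## 3. REMOVING THE ASSUMPTION ON THE DIMENSION

When $n=1$ the alarms depend on $f$ only through $x^0$, so every objective behaves like a quadratic.

When $n=2$, Proposition 1 shows that unanimous false alarms are absent exactly when $f$ is radial. A second test is therefore needed to detect a non-Euclidean norm.

Take three constraints that bound a triangle containing $x^0$ in its interior. Mark on each side the point where it meets the line through $x^0$ and the opposite vertex. For a quadratic objective, the maximizers on the three side lines cannot all lie clockwise from their marks. This is a version, in terms of signs, of the concurrence of the altitudes. Exact identities for altitudes are known to characterize inner products among norms [1].

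Lemma 5 shows that every non-Euclidean radial objective has a triangle in which the three maximizers are displaced in the same sense. Three more constraints record the displacements as alarms. This gives Proposition 3 and completes assertion (a).

## 4. THE SEPARABLE CASE

Fix $f$, in any dimension $n\ge1$. Let $D=-\nabla f(\mathbb R^n)$, and for $y\in D$ let $\psi(y)$ be the maximizer of $f(x)+y\cdot x$. Thus $\psi$ is the inverse of $-\nabla f$. A *sum of copies* of $f$ is an objective

$$\sum_{j=1}^N w_j\,[\,f(x_j)+c_j\cdot x_j\,],\qquad x_j\in\mathbb R^n,\quad w_j>0,\quad c_j\in D .$$

Let $K_f(m)$ be the number of patterns of programs having such an objective and $m$ independent constraints, with no limit on $N$. Propositions 4 and 5 give a dichotomy.

- If $\psi$ is a polynomial map of degree $k$, then $K_f(m)=2^{\Theta(m^{k+2})}$.
- Otherwise $2^{2^m-1}\le K_f(m)\le 2^{m2^{m-1}}$.

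In the second case we obtain every *recursively combed* pattern. In such a pattern, whether a set $S$ with $i\notin S$ raises $i$ is an arbitrarily prescribed function of $S\cap\{1,\dots,i-1\}$.

For example, consider minimizing $\sum_j|x_j|^p$, with $1<p<\infty$, under $m$ independent constraints in any number of variables. The number of patterns is $2^{\Theta(m^3)}$ for $p=2$, $2^{\Theta(m^5)}$ for $p=4/3$, $2^{\Theta(m^7)}$ for $p=6/5$, and so on. For every $p$ outside this sequence, including $3/2$, $3$ and $4$, it is doubly exponential.

### 4.1 Relation to Earlier Counts

Foniok, Gärtner, Klaus and Sprecher [7] showed that P-matrices give $2^{\Theta(m^3)}$ orientations, so the case $k=1$ is essentially theirs. Our upper bound follows them and Develin [5] in using Warren's theorem, with resultants in place of determinants. The recursively combed orientations are counted in [8]. Our realization of them uses the linear independence of non-polynomial ridge functions, an idea familiar from [6] and [15].

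The recursively combed patterns include, after renumbering, Matoušek's orientations. On these the Random-Facet rule can take superpolynomial expected time, although it is fast on those that satisfy the Holt–Klee condition [9]. Most of them arise from no P-matrix [20]. By Proposition 4, all of them arise from minimizing a sum of fourth powers.

## 5. DISCUSSION

For $n\ge3$, an analysis of Geoffrion's procedure that relies on the Holt–Klee condition for arbitrary independent constraints applies only to ellipsoidal objectives. An analysis that relies only on the scarcity of patterns has somewhat more room. Among sums of copies, scarcity holds exactly when the inverse gradient is polynomial.

Two limitations should be noted. We do not know whether six is the least number of constraints that suffices in the plane. Also, Proposition 4 uses up to $2^m-1$ copies of $f$, so it gives no lower bound on running time in terms of the size of the input.

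## APPENDIX

We use the standard facts that $\nabla f$ is continuous and that the upper level sets of $f$ are compact.

**Lemma 1:**

(i) As long as $S$ is independent, $x^S$ depends continuously on the constraints. An arbitrarily small change of the $b_i$ makes (P) nondegenerate.

(ii) If $i\notin S$ and $T=S\cup\{i\}$ is independent, then $u_i^T$ and $s_i(x^S)$ have opposite signs or both vanish.

*Proof:* (i) Let the constraints converge. The perturbed flats contain points tending to $x^S$. Their maximizers therefore stay in a compact level set, and any limit of them lies on the limiting flat and has value at least $f(x^S)$. That limit must be $x^S$.

For $i\notin S$, the set of $b$ with $s_i(x^S)=0$ is thus closed. It has no interior, because $x^S$ does not depend on $b_i$. There are finitely many such sets.

(ii) If $x^T=x^S$, both numbers vanish. Otherwise strict concavity gives

$$0>(\nabla f(x^T)-\nabla f(x^S))\cdot(x^T-x^S)=u_i^T\,s_i(x^S).\qquad∎$$

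*Remark:* By (ii), the alarms are determined by the signs of the slacks at the points $x^S$. An ellipsoidal $f$ therefore raises the same alarms as the quadratic $-\|x-x^0\|^2$.

From here through Proposition 3 we assume $n\ge2$ and $x^0=0$. Put $F=f(0)-f$ and $G=\nabla F$, so that $G(x)\cdot x>0$ for $x\ne0$.

For $p\neq0$ let $X(p)$ minimize $F$ subject to $p\cdot x=1$. Then $X(p)=x$ if and only if $p=G(x)/(G(x)\cdot x)$. Hence $X$ is a bijection of $\mathbb R^n-\{0\}$, and it is continuous by Lemma 1.

For independent $p,q$ let $X(p,q)$ minimize $F$ subject to $p\cdot x=q\cdot x=1$. Call such a pair *mutual* if $q\cdot X(p)<1$ and $p\cdot X(q)<1$.

**Lemma 2:**

The objective $f$ admits a unanimous false alarm if and only if $[0,X(p,q)]$ and $[X(p),X(q)]$ are disjoint for some mutual pair. The program can then be taken nondegenerate, with independent constraints if $n\ge3$.

*Proof:* Constraints violated at $0$ can be scaled to read $p\cdot x\ge1$ and $q\cdot x\ge1$. By Lemma 1(ii), the entries 1 and 2 of the table say exactly that the pair is mutual. The entries 3 say that $s_3\ge0$ on the first segment and $s_3<0$ on the second.

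Conversely, disjoint segments can be strictly separated by an affine function $s_3$. The strict inequalities survive small changes of $a_3$ and $b$. ∎

**Lemma 3:**

The objective $f$ is radial if and only if

$$(1)\qquad X(\lambda p)=X(p)/\lambda\qquad(p\ne0,\ \lambda\ne0).$$

In that case $G(\lambda x)$ is a positive multiple of $\lambda G(x)$, and $X$ induces a continuous bijection $\bar X$ of the projective space of lines through $0$.

*Proof:* A radial $f$ satisfies (1) by homogeneity of the norm. The last two assertions follow from (1) and the formula for $X^{-1}$.

Assume (1), and let $\gamma$ be the gauge of the convex body $\{F\le1\}$. By the implicit function theorem, $\gamma$ is $C^1$ away from $0$. Its gradient at $x$ is a positive multiple of $G(x/\gamma(x))$, and hence of $G(x)$. Any two points of a level surface of $\gamma$ are joined in that surface by a $C^1$ curve. Therefore $F$ is a function of $\gamma$, and this function is increasing because $F$ increases along rays.

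The gradient of $\gamma(-x)$ is also parallel to $G(x)$. The same argument gives $\gamma(-x)=\kappa\gamma(x)$ for a constant $\kappa>0$. Then $\kappa^2=1$, so $\gamma$ is a norm. ∎

**Lemma 4:**

Let $L$ be a linear map such that $Lx$ is a nonzero multiple of $G(x)$ for every $x\neq0$. Then $f$ is ellipsoidal.

*Proof:* The form $x\cdot Lx$ has no zero on the connected set $\mathbb R^n-\{0\}$, so we may suppose it positive. Write $L=Q+W$, with $Q$ symmetric positive definite and $W$ skew.

Let $e,e'$ be orthonormal, and parametrize the curve $F=1$ in their plane by $x(\theta)=r(\theta)(e\cos\theta+e'\sin\theta)$. Since $G(x)\cdot\dot x=0$, we have

$$0=Lx\cdot\dot x=\tfrac12\tfrac{d}{d\theta}(x\cdot Qx)+r^2\,(We\cdot e').$$

Integration over one period gives $We\cdot e'=0$. Thus $W=0$, and $G$ is parallel to the gradient of $x\cdot Qx$. As in Lemma 3, $F$ is an increasing function of $x\cdot Qx$. ∎

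**Proposition 1:**

If $n\ge3$, then $f$ admits no unanimous false alarm if and only if it is ellipsoidal. If $n=2$, then $f$ admits none if and only if it is radial.

*Proof:* **Sufficiency.** Let $p,q$ be mutual, and put

$$y=X(p),\quad z=X(q),\quad v=X(p,q),\quad \mu=p\cdot z<1,\quad \nu=q\cdot y<1 .$$

By Lemma 3, $y$ and $z$ are independent. If $\mu\ne0$, then $z/\mu$ is a point other than $y$ on the hyperplane $p\cdot x=1$. Hence $|\mu|\,\|y\|<\|z\|$, which also holds if $\mu=0$. Likewise $|\nu|\,\|z\|<\|y\|$, and so $|\mu\nu|<1$.

We can write $v=\alpha y+\beta z$. This is clear when $n=2$. In the ellipsoidal case, with $\|x\|^2=x\cdot Qx$, all three points lie in the span of $Q^{-1}p$ and $Q^{-1}q$. The equations $p\cdot v=q\cdot v=1$ give

$$\alpha=\frac{1-\mu}{1-\mu\nu}>0,\qquad \beta=\frac{1-\nu}{1-\mu\nu}>0,\qquad \alpha+\beta-1=\frac{(1-\mu)(1-\nu)}{1-\mu\nu}>0 .$$

Thus $v/(\alpha+\beta)$ lies on both segments of Lemma 2.

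**Necessity.** Assume that the segments meet for every mutual pair. We first show that $f$ is radial.

Let $\lambda>0$, and suppose that $y=X(p)$ and $z=X(-\lambda p)$ are independent. Choose $c$ with $c\cdot y=0$ and $c\cdot z<0$. Since $p\cdot y=1$, the vector $q=-\lambda p+\varepsilon c$ is independent of $p$ for $\varepsilon>0$. We have $q\cdot y=-\lambda$, and $p\cdot X(q)\to-1/\lambda$ as $\varepsilon\to0$. For small $\varepsilon$, therefore, the pair is mutual and $c\cdot X(q)<0$. Moreover

$$c\cdot X(p,q)=(1+\lambda)/\varepsilon>0 .$$

So $c\cdot x$ is positive on the first segment except at $0$, and negative on the second except at $y$. Since $y\neq 0$, the segments are disjoint, a contradiction.

Thus $z$ is a multiple of $y$, necessarily $-y/\lambda$. This is (1) for negative scalars, and applying it twice gives (1) in general. By Lemma 3, $f$ is radial. This finishes the case $n=2$.

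Now let $n\ge3$, and let $E$ be a two-dimensional subspace. Choose nonzero $r,c\in E$ with $c\cdot v=0$, where $v=X(r)$. They are independent because $r\cdot v=1$.

For $s,t>0$ put $p=r+sc$ and $q=r-tc$. Then $p\cdot v=q\cdot v=1$, and $G(v)$ is a positive multiple of $tp+sq$. Hence $v=X(p,q)$, with positive multipliers, and the pair is mutual by Lemma 1(ii).

The segments meet, so $X(r+sc)$, $X(r-tc)$ and $v$ are linearly dependent. No two of them are parallel, since $\bar X$ is injective. Fixing first $t=1$ and then $s=1$, we see that all the points $X(r+\tau c)$, $\tau\in\mathbb R$, lie in one two-dimensional subspace.

By continuity, $\bar X$ maps the projective line of $E$ into a projective line. It maps onto that line, because a continuous injection of a circle into a circle is surjective. By the fundamental theorem of projective geometry [2, Chapter II], a bijection of a real projective space of dimension at least two that maps lines onto lines is induced by an invertible linear map. The inverse of this map satisfies the hypothesis of Lemma 4. ∎

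**Proposition 2:**

Let $n\ge3$. The Holt–Klee condition holds for every nondegenerate program with objective $f$ and independent constraints if and only if $f$ is ellipsoidal. Otherwise it fails for a program with three constraints.

*Proof:* An ellipsoidal objective may be replaced by $-\frac12x\cdot Qx$. The slacks and multipliers then satisfy $s=b+AQ^{-1}A^{t}u$, where $A$ has rows $a_i$. This matrix is positive definite, so the theorem of [10] quoted in section 2.2 applies.

If $f$ is not ellipsoidal, take the program supplied by Proposition 1 and Lemma 2. Its valid set is $\{1,2\}$. By Lemma 1(ii), alarm 3 is raised by $\{3\}$ and $\{1,2,3\}$, but not by $\{1,3\}$ or $\{2,3\}$. Since $\{1,3\}$ raises a real alarm, it raises 2.

The program with constraints 1 and 3 alone is feasible, and none of $\emptyset,\{1\},\{3\}$ is valid for it. Hence $\{1,3\}$ is valid for it and does not raise 1. By symmetry, $\{2,3\}$ raises only 1.

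It follows that $\{3\}$ is the source. Three disjoint paths from it would have to use all three of its neighbors. But $\{1,3\}$ and $\{2,3\}$ both lead only to $\{1,2,3\}$, which is not the sink. ∎

In the next two statements the indices $1,2,3$ are read modulo 3. For a triangle $z_1z_2z_3$ put

$$\delta_i=G(z_i)\cdot(z_{i+2}-z_{i+1}).$$

**Lemma 5:**

Let $n=2$, and let $f$ be radial but not ellipsoidal. Then some triangle with $0$ in its interior has $\delta_1,\delta_2,\delta_3>0$.

*Proof:* Suppose not. Exchanging two vertices reverses all the signs, so the $\delta_i$ of such a triangle are never all negative either. Write $[x,y]=G(x)\cdot y$.

We first show that $[x,y]$ and $[y,x]$ have the same sign for nonzero $x,y$. Suppose $[x,y]>0>[y,x]$. By Lemma 3, $x$ and $y$ are independent, and we may enlarge $y$ so that $[x,y]>[x,x]$. The triangle with vertices $x,\ -x-\varepsilon y,\ y$ has $0$ in its interior. As $\varepsilon\downarrow0$, its $\delta_i$ tend to

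$$[x,\,y+x],\qquad [-x,\,x-y],\qquad [y,\,-2x].$$

These are all positive, a contradiction. If instead $[x,y]=0\ne[y,x]$, choose the sign of $y$ so that $[y,x]<0$. Replacing $y$ by $y+\varepsilon x$ then gives the case just excluded.

Now fix $a\ne0$. Choose $e\neq0$ with $[a,e]=0$, and put $v=e-\varepsilon a$ and $w=-e-\varepsilon a$ for a small $\varepsilon>0$. Then $0$ is interior to the triangle $avw$. The numbers $[a,v]$, $[a,w]$ and $[v,w]$ are negative, and hence so are their reverses. These properties persist when $a$ is replaced by any nearby $x$.

For $\beta,\gamma>0$ consider the triangle with vertices $x,\beta v,\gamma w$. Its $\delta_i$ have the signs of the logarithms of

$$\frac{\beta[x,v]}{\gamma[x,w]},\qquad \frac{\gamma[v,w]}{[v,x]},\qquad \frac{[w,x]}{\beta[w,v]} .$$

The product $\rho$ of these ratios does not depend on $\beta$ or $\gamma$. We can therefore make all three equal to $\rho^{1/3}$, and so $\rho=1$. Equivalently,

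$$[x,v]:[x,w]=[w,v][v,x]:[v,w][w,x].$$

Define a linear map $L_a$ by $L_ax\cdot v=[w,v][v,x]$ and $L_ax\cdot w=[v,w][w,x]$. It is invertible, since $G(v)$ and $G(w)$ are independent by Lemma 3. The last display says that $L_ax$ is parallel to $G(x)$ near $a$.

If two invertible maps $L,L'$ have parallel values on an open set, then $L^{-1}L'$ has an open set of eigenvectors and is a scalar. Thus $L_a$, up to a scalar, is locally constant in $a$. Since the punctured plane is connected, one map serves everywhere. By Lemma 4, $f$ is ellipsoidal, a contradiction. ∎

**Proposition 3:**

Let $n=2$, and suppose that $f$ is not ellipsoidal. Then some feasible program with objective $f$ and at most six constraints has a pattern that belongs to no strictly concave quadratic program, in any number of variables.

*Proof:* If $f$ is not radial, use Proposition 1 and Lemma 2. Otherwise take the triangle of Lemma 5, and let $s_1,s_2,s_3$ be its barycentric coordinates. Then $x^{\{i+1,i+2\}}=z_i$.

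Let $d_i=-\lambda_iz_i$, with $\lambda_i>0$, be the point where the line through $z_i$ and $0$ meets the opposite side. The vector $\nabla f(d_i)$ is a positive multiple of $G(z_i)$. Concavity along the line $s_i=0$ therefore gives

(2) $\quad\delta_i>0$ if and only if $x^{\{i\}}$ and $z_{i+2}$ lie strictly on the same side of $d_i$.

Some linear function thus vanishes at $z_i$ and is negative at $x^{\{i\}}$ and $z_{i+2}$. Tilt it slightly so that it is negative at $z_i$ too, and add a small positive constant. Call the result $s_{i'}$. After a small change of the constant terms, the six constraints form a nondegenerate program with these properties:

(i) Any two of the constraints $1,2,3$ are independent, and no three of the six are.

(ii) The empty set raises no alarm, and $\{i+1,i+2\}$ does not raise $i$.

(iii) Each of $\{i\}$, $\{i+1,i+2\}$ and $\{i,i+1\}$ raises $i'$.

Suppose that a nondegenerate quadratic program has the same properties. Choose coordinates in which its objective is $-\frac12x\cdot x$. All its trial points lie in the span of the $a_i$, which is a plane by (i).

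Define $z_i=x^{\{i+1,i+2\}}$ for this program. By (ii), $s_i(z_i)>0$ and $s_i(0)>0$, so the $z_i$ form a triangle with $0$ in its interior. Define $d_i$ as before. From $s_{i'}(0)>0>s_{i'}(z_i)$ we obtain $s_{i'}(d_i)>0$. By (iii), $s_{i'}$ is negative at $x^{\{i\}}$ and $z_{i+2}$, so these points lie on the same side of $d_i$.

Now (2) gives $z_i\cdot(z_{i+2}-z_{i+1})>0$ for $i=1,2,3$. But these three numbers sum to zero. ∎

We turn to sums of copies, with $n\ge1$. The map $-\nabla f$ is continuous and injective. By invariance of domain, $D$ is open and connected and $\psi$ is continuous. Also $\psi$ is *strictly monotone*, meaning that $(\psi(y)-\psi(y'))\cdot(y-y')>0$ for $y\neq y'$.

Any system of $m$ constraints can be written as

$$s=b+\sum_jw_jB_j\,(x_j-\psi(c_j)),$$

with $m\times n$ matrices $B_j$. The first equation of $(=S)$ becomes $x_j=\psi(c_j+B_j^tu)$. The slacks are therefore given by the *slack map*

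$$\Phi(u)=b+\sum_jw_jB_j\,[\psi(c_j+B_j^tu)-\psi(c_j)] .$$

This map is continuous on an open set, and it is strictly monotone if the constraints are independent. The vector $u^S$ is then its unique *$S$-root*, that is, the point with $u_i=0$ for $i\notin S$ and $\Phi_i(u)=0$ for $i\in S$. The pattern is determined by the signs of $\Phi_i(u^S)$, $i\notin S$.

**Lemma 6:**

Let $\Phi$ be continuous and strictly monotone near its $S$-root $u^S$. If continuous maps converge uniformly to $\Phi$ near $u^S$, then they eventually have $S$-roots converging to $u^S$.

*Proof:* Assume $S\neq\emptyset$, and work in the subspace of vectors supported on $S$. On any small sphere about $u^S$ we have $\Phi(u)\cdot(u-u^S)>0$. The approximating maps eventually satisfy the same inequality. By Brouwer's theorem, their $S$-components have a common zero inside the sphere. ∎

For the next two lemmas fix $c\in D$, take every $c_j=c$, and put $\chi(y)=\psi(c+y)-\psi(c)$. Suppose that a nondegenerate program with $h\ge0$ independent constraints is given. Let $V$ be the space of functions on subsets of $\{1,\dots,h\}$ spanned by the constants and the functions

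$$S\mapsto d\cdot\chi(B^tu^S).$$

Here $d\in\mathbb R^n$, and $B$ is any $h\times n$ matrix for which all these values are defined.

**Lemma 7:**

Let $\sigma_1,\dots,\sigma_r\in V$ vanish nowhere. There is a nondegenerate program of the same kind, with $h+r$ independent constraints, that has the following property. Let $i\notin S$ and $S'=S\cap\{1,\dots,h\}$. If $i\le h$, then $S$ raises $i$ exactly when $S'$ did in the given program. If $i=h+l$, then $S$ raises $i$ exactly when $\sigma_l(S')<0$.

*Proof:* Fix $e\ne0$. For each new constraint, add a copy of weight 1 that enters only that constraint, with row $e$. The slack map becomes

$$\Phi_0(u,t)=\big(\Phi(u),\ e\cdot\chi(t_1e),\ \dots,\ e\cdot\chi(t_re)\big).$$

Its $S$-root is $(u^{S'},0)$. The constraints are independent, and they remain so when further copies are added.

Write $\sigma_l(S')=\beta_l+\sum_jd_{lj}\cdot\chi(B_{lj}^tu^{S'})$. For each term of the sum, add a copy of weight $\varepsilon$. Give it the matrix with $B_{lj}$ in the first $h$ rows, $d_{lj}$ in row $h+l$, and zeros elsewhere. Put $b_{h+l}=\varepsilon\beta_l$.

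By Lemma 6, the new $S$-root $(u,t)$ tends to $(u^{S'},0)$ as $\varepsilon\downarrow0$. For $i\le h$ with $i\notin S$, the slack thus tends to its old nonzero value. If $h+l\notin S$, then $t_l=0$, and that slack equals

$$\varepsilon\Big[\beta_l+\sum_jd_{lj}\cdot\chi(B_{lj}^tu)\Big].$$

The bracket tends to $\sigma_l(S')$. Every sufficiently small $\varepsilon$ therefore serves for all $S$. ∎

**Lemma 8:**

If $\psi$ is not a polynomial map in any neighborhood of $c$, then $V$ contains all functions.

*Proof:* Otherwise there are numbers $\lambda_S$, not all zero, with $\sum\lambda_S=0$ and

$$(3)\qquad \sum_{S\neq\emptyset}\lambda_S\,\chi(B^tu^S)=0\quad\text{for all small }B .$$

Choose $R\ne\emptyset$ with $\lambda_R\ne0$. By nondegeneracy and Lemma 1(ii), the support of $u^S$ is exactly $S$. For each nonempty $S\ne R$ we can therefore choose $v_S$ with $v_S\cdot u^S=0$ and $v_S\cdot u^R=1$.

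Replace $B$ by $B+v_Sg^t$ in (3), where $g\in\mathbb R^n$ is small, and subtract (3). The term for $S$ disappears. In the term for $R$, the function $\chi$ is replaced by its difference $\Delta_g\chi(y)=\chi(y+g)-\chi(y)$. For fixed $g$, the term for any other set $T$ is still a function of $B^tu^T$ alone.

Eliminating the terms in turn, we find for some $r\ge0$ that

$$\Delta_{g_1}\cdots\Delta_{g_r}\chi(y)=0\quad\text{for all small }y,g_1,\dots,g_r .$$

The mollifications of $\chi$ satisfy this identity on a fixed smaller ball. Their derivatives of order $r$ vanish there, so they are polynomials of degree less than $r$. So is their limit $\chi$, contrary to hypothesis. ∎

**Proposition 4:**

Suppose that $\psi$ is not the restriction to $D$ of a polynomial map. Then every recursively combed pattern belongs to a sum of copies of $f$, and

$$2^{2^m-1}\le K_f(m)\le2^{m2^{m-1}} .$$

*Proof:* A locally polynomial map on the connected set $D$ is polynomial. Hence some $c$ satisfies the hypothesis of Lemma 8. Begin with the empty program, and add one constraint at a time by Lemma 7. At step $i$ the signs of $\sigma$ on the $2^{i-1}$ subsets may be prescribed freely, and at most $2^{i-1}$ new copies are needed. This gives all $\prod_i2^{2^{i-1}}=2^{2^m-1}$ recursively combed patterns.

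The upper bound is the number of orientations of the $m$-cube. ∎

**Proposition 5:**

If $\psi$ is the restriction of a polynomial map of degree $k$, then $K_f(m)=2^{\Theta(m^{k+2})}$ as $m\to\infty$. The implied constants depend only on $k$.

*Proof:* The identity $-\nabla f(\psi(y))=y$ extends to the closure of $D$. So $D$ is closed as well as open, and $D=\mathbb R^n$. Moreover $\psi$ is the gradient of the convex function $\max_x[f(x)+y\cdot x]$. This is a convex polynomial of degree $k+1\ge2$, so $k$ is odd.

**Lower bound.** Take $c=0$ and $h=\lfloor m/2\rfloor$. Use one copy for each of $h$ constraints, with slack map

$$\Phi_i(u)=e\cdot\chi(u_ie)-e\cdot\chi(e).$$

This program is nondegenerate, and $u^S$ is the indicator vector of $S$.

Choose $d,g$ so that $d\cdot\chi(\tau g)$ has degree $k$ in $\tau$. Take $B=\lambda ag^t$ in the definition of $V$, and extract the coefficient of $\lambda^k$. This shows that $S\mapsto(a\cdot u^S)^k$ lies in $V$ for every $a\in\mathbb R^h$. Such powers span the forms of degree $k$. On zero-one vectors, these forms and the constants give all polynomials of degree at most $k$.

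By a theorem of Saks (see [3, (1.2)]), polynomials of degree at most $k$ take at least $2^{\binom h{k+1}}$ distinct strict sign patterns on the vertices of the $h$-cube. Lemma 7 lets us choose one independently for each of the remaining constraints. Hence

$$\log_2K_f(m)\ge(m-h)\binom h{k+1}=\Omega(m^{k+2}).$$

**Upper bound.** Let $\mathcal P$ be the space of polynomial maps $\mathbb R^m\to\mathbb R^m$ of degree at most $k$. Its dimension is $\ell=m\binom{m+k}k$, and it contains every slack map.

For $\Psi\in\mathcal P$ and $S\neq\emptyset$, set the variables outside $S$ equal to zero. Let $R_S$ be the resultant of the degree $k$ parts of the $\Psi_j$, $j\in S$. For $i\notin S$, let $R_{S,i}$ be the resultant of the homogenizations of these $\Psi_j$ and of $\Psi_i$. Put $R_\emptyset=1$ and $R_{\emptyset,i}=\Psi_i(0)$.

These are at most $(m+1)2^m$ nonzero real polynomials on $\mathcal P$, each of degree at most $mk^m$. When $R_S\ne0$, Poisson's formula [4, Chapter 3, §3] states that

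$$(4)\qquad R_{S,i}=R_S^{\,k}\prod_z\Psi_i(z).$$

The product runs over the finitely many complex $S$-roots, with multiplicity.

Let $\Phi$ be the slack map of a nondegenerate program with independent constraints, and consider

$$\Phi(u)+\varepsilon(1+|u|^{k-1})u .$$

This map lies in $\mathcal P$ because $k$ is odd. The symmetric part of its Jacobian is at least $\varepsilon(1+|u|^{k-1})I$. Every sufficiently near member of $\mathcal P$ therefore has a Jacobian whose symmetric part is positive definite everywhere.

We can thus choose such a member $\Psi$, arbitrarily close to $\Phi$, at which no $R_S$ or $R_{S,i}$ vanishes. By Lemma 6, $\Psi$ has a real $S$-root for every $S$, and its components outside $S$ have the same signs there as those of $\Phi(u^S)$. By the condition on the Jacobian, this real root is unique and simple.

The other roots come in conjugate pairs, which contribute positive factors to (4). Consequently

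$$\operatorname{sign}\Phi_i(u^S)=\operatorname{sign}\big(R_{S,i}(\Psi)\,R_S(\Psi)^k\big).$$

Every pattern is therefore determined by a strict sign vector of one fixed list of polynomials on $\mathcal P$. Warren's theorem [19] says that $T\ge\ell$ real polynomials of degree at most $\Delta$ in $\ell$ variables have at most $(4\mathrm e\Delta T/\ell)^\ell$ strict sign vectors. With $T=(m+1)2^m$ and $\Delta=mk^m$, this gives

$$\log_2K_f(m)=O(m\ell)=O(m^{k+2}).\qquad∎$$

*Remark:* For $f(t)=-|t|^p/p$ we have $\psi(y)=\operatorname{sign}(y)\,|y|^{1/(p-1)}$. This is a polynomial exactly when $p=(k+1)/k$ with $k$ odd. Otherwise it is not a polynomial in any neighborhood of $0$. Both lower bounds can therefore be obtained with $c=0$, and the weights can be absorbed by rescaling the variables. This proves the assertions of section 4 about $\sum_j|x_j|^p$.
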